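# Truthful Referral Crowdfunding of Public Projects on Trees: A Near-Optimal Mechanism and a Sharp Threshold for Uniform Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The referral-embedded provision point mechanisms of Chandra, Gujar and Narahari offer a referral bonus that is due only if a public project fails, and at equilibrium it is never paid. We ask what becomes of this bonus when values are private, truthful reporting and referring are dominant strategies, and the sponsor must break even in expectation however far the campaign spreads. We study tree networks with independent uniform values. Our mechanisms assume that the sponsor can tell a complete referral from a partial one.

First, the bonus must sometimes be paid. Otherwise, with bounded degrees, boundedly many initially informed agents and a fixed sharing rate below one, the funding probability is exponentially small in the cost. Second, the right quantity to compare with the provision point is obtained by summing virtual values up the referral tree and shrinking each partial sum towards zero by $1/2$. The resulting mechanism pays agents only on failure. On every tree it maximizes profit, averaged over any interval of sharing rates, up to an additive constant. Third, Galton–Watson cascades with bounded degrees have a critical branching factor $b^*\in(1,7/4]$. Above it, a surviving cascade of expected size $n$ can fund costs of order $\sqrt n$. Below it, every truthful mechanism that breaks even has a funding probability exponentially small in the cost, however large $n$ is. Since $b^*>1$, a campaign can spread without bound and still be unable to pay for a fixed project.

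## 1 Introduction

A civic crowdfunding campaign starts with a few informed citizens and relies on them to tell others. With referrals, it runs as follows.

1. *A sponsor posts a project.* The project has a known cost and benefits everyone if it is provisioned.
2. *Agents respond.* Each informed agent indicates what the project is worth to him.
3. *Agents refer.* An informed agent may pass the campaign to his contacts, who then do the same.
4. *The sponsor decides.* The project is provisioned or abandoned, and payments and bonuses are settled.

Chandra, Gujar and Narahari [5] introduced *Referral-Embedded Provision Point Mechanisms* (REPPM) for this process. In the equilibria they study, everyone refers, the contributions add up exactly to the target, and no bonus is paid. Reaching such a profile requires the agents to coordinate on contributions that depend on their values. We study the same process when the mechanism has to elicit those values, and we propose a *Referral-Embedded Provision Point Mechanism with a Dead Zone* (REPP-D) and a lottery variant (REPP-L).

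## 2 Problem Statement, Related Work, Our Contributions

**Problem Statement:** Can the referral bonus remain an unpaid offer when values are private? If it cannot, does a larger pool of agents bring in more than the bonuses cost? Three difficulties interact.

1. CHALLENGE-1: An agent pays only if his refusal could stop the project. So a newly referred agent with a low value may be bad news for the project.
2. CHALLENGE-2: Every agent on the path to the newcomer can suppress this news by not referring. Each of them may need compensation.
3. CHALLENGE-3: The sponsor cannot simply punish missing referrals, because some agents really are unable to refer.

**Related Work in Crowdfunding:** Provision points were analyzed by Bagnoli and Lipman [1], and bonuses paid on failure by Tabarrok [21] and Zubrickas [24]. For private values and a directly reachable population of $n$ agents, Güth and Hellwig [9] derive optimal mechanisms from Myerson's virtual values [18]. Provision fails if the cost is proportional to $n$ [17] and succeeds if the cost is fixed [10]. Xi and Xie [22] locate the boundary at costs of order $\sqrt n$, under dominant strategies and expected budget balance. This is our benchmark. In these models no agent controls access to another.

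**Related Work in Referral Mechanisms:** Dominant-strategy referrals were studied by Lee [13] and Li et al. [15]. Li, Hao and Zhao [14] characterize truthful diffusion auctions and find the best payments for a *given* allocation rule that is monotone in referrals. Our payment rule adapts theirs to a setting in which a referral can either help or hurt. Revenue maximization in diffusion auctions [23] concerns a private good. Pickard et al. [19] study all-or-none recruitment on forests. Kleinberg and Raghavan [12] found a threshold at branching factor 2 in query incentive networks, where intermediaries keep part of a reward. To our knowledge, neither a near-optimal provision rule nor a threshold was known for a non-excludable project with private values and strategic referrals.

Our recursion is a signed relative of the Derrida–Retaux model [6] and of parking on trees [2,8]. The dichotomy between bounded and geometric growth is familiar from that literature, although we use none of its results. Leaf-to-root shrinkage also appears in sparse estimation [11].

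**Our Contributions:** Under the assumptions of Section 3, we prove the following.

- On bounded-degree trees, bonuses that are never paid cannot fund much more than the initially informed agents could afford, unless almost everyone shares (Theorem 1).
- A recursively defined *net score* bounds the revenue of every truthful mechanism (Theorem 2). REPP-D meets the bound with equality and is optimal on average up to an additive constant (Theorem 3).
- The net score determines which costs can be funded, up to a small change in the sharing rate (Theorem 4).
- On random cascades, the fundable cost jumps from $O(1)$ to order $\sqrt n$ at a branching factor strictly above one (Theorem 5). Below this threshold the positive results of [10,22] fail.

The Appendix extends both phases, though not the sharpness of the threshold, to a class of non-uniform distributions.

## 3 Notation, Setup, and Assumptions

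**Notation:** The project costs $h>0$. The *contact tree* $G$ is a finite tree rooted at the sponsor. The sponsor's $m\ge1$ children, the *seeds*, are informed at the start. The children of agent $i$ form the set $N_i$.

Agent $i$ privately knows his value $\theta_i\in[0,1]$ and whether he is *active* or *passive*. Once informed, he reports a value and refers a set $M_i\subseteq N_i$. A passive agent can only choose $M_i=\emptyset$. The informed agents form the *referral tree* $T$. We call $T$ *full* if every $M_i$ is $N_i$ or $\emptyset$. We write $T^i$ for $T$ with all proper descendants of $i$ deleted.

A mechanism maps $T$ and the reports of its members to a provision probability $f(T,\theta)$ and expected payments $p_i(T,\theta)$, all bounded and measurable. It may depend on $G$ and $h$. We make the following assumptions.

- ASSUMPTION-1: Agent $i$ has utility $\theta_if-p_i$. Referrals are costless and identities are real.
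- ASSUMPTION-2: Values are independent and uniform on $[0,1]$, independently of the tree and of who is active.
- ASSUMPTION-3: The sponsor can tell whether $M_i=N_i$. This holds if the platform knows $|N_i|$, or if it offers only a button for sharing with all contacts. Our negative results do not need this assumption.
- ASSUMPTION-4: Whenever we average over referral trees, each agent is active independently with probability $q$, the *sharing rate*.

For a fixed full $T$, let $P(T)=\mathbb E f$ and $R(T)=\mathbb E\sum_i p_i$, with expectations over values. Their averages over $T$ at sharing rate $q$ are $P_q$ and $R_q$, and $\mathbb E_q$ includes this averaging. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Definition 1 (Truthful).** A mechanism is *truthful* if, whatever the others do, an agent maximizes his utility by reporting his value and referring everyone he can, and this utility is non-negative.

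**Definition 2 (Solvent).** A mechanism is *solvent* if $R(T)\ge hP(T)$ for every full $T$.

Truthful play always produces a full tree. Solvency lets the sponsor absorb realized losses, but not expected ones. Our negative results use only the weaker condition that $R_q\ge hP_q$ for all $q$.

## 4 Truthful Referral-Embedded Mechanisms

### 4.1 The Referral Bonus

Fix a full tree $T$. Write $f=f(T,\cdot)$ and $f^i=f(T^i,\cdot)$, and define

$$\phi_i=2\theta_i-1,\qquad D_i=\int_0^1(f-f^i)\,d\theta_i,\qquad I(T)=\sum_{i\in T}\big(P(T)-P(T^i)\big)=\sum_{i\in T}\mathbb E D_i .$$

Here $\phi_i$ is the virtual value, which is uniform on $[-1,1]$, and $D_i$ is the effect of $i$'s referral on provision.

**Lemma 1.** In a truthful mechanism, let $\beta_i=-p_i(T,0,\theta_{-i})$ be the *bonus* of agent $i$. Then

$$R(T)=\mathbb E\Big[f\sum_{i\in T}\phi_i\Big]-\sum_{i\in T}\mathbb E\beta_i\qquad\text{and}\qquad \beta_i\ge D_i^- .\tag{1}$$

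*Proof.* By Myerson's lemma [18], $f$ is non-decreasing in $\theta_i$, and an agent with value $z$ has utility $\beta_i+\int_0^z f\,d\theta_i$. Integration by parts gives the formula for $R(T)$. Utility at $z=0$ is non-negative, so bonuses are non-negative on every full tree. An active agent can imitate a passive one, which gives him at least $\int_0^z f^i\,d\theta_i$. Hence

$$\beta_i+\int_0^z(f-f^i)\,d\theta_i\ge0\qquad\text{for all }z\in[0,1].\tag{2}$$

Taking $z=0$ and $z=1$ gives $\beta_i\ge D_i^-$. ∎

We will use two identities. First, let $\psi$ be a bounded, mean-zero function of the values of the proper descendants of $i$. It is independent of $f^i$ and does not involve $\theta_i$, so

$$\mathbb E[\psi D_i]=\mathbb E[\psi f].\tag{3}$$

Second, making an active member $i$ of $T$ passive changes $T$ to $T^i$, and agents outside $T$ have no effect. Differentiating the polynomial $P_q$ one agent at a time (Russo's formula [20]) gives

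$$\mathbb E_q I(T)=qP_q'.\tag{4}$$

### 4.2 Impact of Never Paying the Bonus

**Theorem 1.** Suppose that $|N_i|\le\Delta$ for all $i$, where $\Delta\ge1$. Every truthful, solvent mechanism with $p_i\ge0$ everywhere satisfies $P_q\le q^{(h-m)/\Delta}$ for all $q\in(0,1]$.

*Proof.* Since $p_i\ge0$, we have $\beta_i=0$, and so $D_i\ge0$ by Lemma 1. If $j$ is a child of $i$ in $T$, then (3) gives $\mathbb E[f\phi_j]=\mathbb E[D_i\phi_j]\le\mathbb ED_i$. If $j$ is a seed, then $\mathbb E[f\phi_j]\le P(T)$. Summing over $j$ gives $R(T)\le mP(T)+\Delta I(T)$.

By solvency and (4), $(h-m)P_q\le\Delta qP_q'$. Thus $q^{-(h-m)/\Delta}P_q$ is non-decreasing, and it is at most 1 at $q=1$. ∎

**Explanation:** The bound does not depend on how many agents are reached. It does not contradict [5], which uses a weaker solution concept. It shows that unpaid bonuses do not carry over to our requirements.

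### 4.3 The Net Score

For $a>0$, let $S_a(y)=\operatorname{sign}(y)(|y|-a)^+$. This function vanishes on the *dead zone* $[-a,a]$ and moves every other number towards zero by $a$. Unless stated otherwise, $a=1/2$.

**Definition 3 (Net Score and Capacity).** Working up from the leaves of $T$, set

$$Y_i=\sum_{j\text{ child of }i\text{ in }T}X_j,\qquad X_i=\phi_i+S_a(Y_i).$$

The *net score* is $X_T=\sum_{j\text{ seed}}X_j$. The *capacity* of $T$ is $W(T)=\mathbb E X_T^+$.

Let $\psi_i=Y_i-S_a(Y_i)\in[-a,a]$ be the amount removed at $i$. Telescoping gives

$$X_T=\sum_{i\in T}\phi_i-\sum_{i\in T}\psi_i.\tag{5}$$

Write $A\preceq B$ if $|A|$ is stochastically dominated by $|B|$.

**Lemma 2.** For every $a>0$, the variables $X_i$, $Y_i$, $\psi_i$ and $X_T$ are symmetric about zero. If $T'$ is a subtree of $T$ with the same root, then $X_{T'}\preceq X_T\preceq\sum_{i\in T}\phi_i$.

*Proof.* A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-r,r]$ with $r\ge0$. This class is closed under independent sums (Wintner's theorem, see [7]). It is closed under $S_a$, which maps each such uniform law to a mixture of another one and an atom at zero. So all the $X$'s and $Y$'s belong to the class. Each $\psi_i$ is an odd function of $Y_i$ and is therefore symmetric.

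If $B$ is symmetric unimodal, then $\Pr(|x+B|>r)$ is a non-decreasing function of $|x|$. Hence $A'\preceq A$ implies $A'+B\preceq A+B$ for independent $B$, as observed by Birnbaum [4]. By replacing one summand at a time, we see that independent sums within the class preserve $\preceq$. The map $S_a$ also preserves $\preceq$, and $0\preceq S_a(A)\preceq A$. Both comparisons follow by induction from the leaves, with a missing child counted as the summand 0. ∎

In particular, $W(T)=\frac12\mathbb E|X_T|$ never decreases when $T$ grows, and $W(T)\le\sqrt{n/12}$ for a tree with $n$ agents.

### 4.4 Impact of Paying the Bonus

**Theorem 2.** For every truthful mechanism and every full tree $T$,

$$R(T)\le\mathbb E[fX_T]+\tfrac12I(T).\tag{6}$$

*Proof.* Since $|\psi_i|\le1/2$, Lemma 1 gives

$$\beta_i\ \ge\ D_i^-=\tfrac12|D_i|-\tfrac12D_i\ \ge\ \psi_iD_i-\tfrac12D_i.\tag{7}$$

The variable $\psi_i$ has mean zero and depends only on the proper descendants of $i$. By (3), $\mathbb E\beta_i\ge\mathbb E[f\psi_i]-\frac12\mathbb ED_i$. Substitute this into (1) and use (5). ∎

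**Explanation:** The term $I(T)/2$ is what the sponsor can gain by threatening to cancel when referrals are missing. It can be large on a single tree. By (4), however, it averages to a multiple of the derivative of a probability, so it cannot stay large over a range of sharing rates.

## 5 Embedding a Dead Zone in the Provision Point: REPP-D

REPP-D has one parameter, a provision point $\tau\ge0$.

1. Discard the proper descendants of every agent with $M_i\ne N_i$. Discarded agents pay nothing. Let $T$ be the remaining full tree.
2. Provision the project if and only if $X_T\ge\tau$.
3. Given the other reports, let $t_i$ be the least report of $i$ that leads to provision on $T$, or 1 if there is none. Define $t_i^0$ in the same way on $T^i$.
4. If the project is provisioned, $i$ pays $\min(t_i,t_i^0)$. Otherwise he receives the referral bonus $(t_i-t_i^0)^+$.

The provision point applies to the net score rather than to the sum of payments. As in [5], an agent receives money only on failure.

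For example, let $\tau=0$ and let a single seed refer one agent, whose value is $0.1$. The virtual value $-0.8$ is shrunk to $-0.3$, so $t_1=0.65$ and $t_1^0=0.5$. If $\theta_1\ge0.65$, the project is provisioned and the seed pays $0.5$. Otherwise he receives $0.15$.

### 5.1 Equilibrium Analysis of REPP-D

**Theorem 3.** On every contact tree, the following hold.

(a) REPP-D$(\tau)$ is truthful and satisfies (6) with equality.

(b) REPP-D$(0)$ has $P(T)=1/2$ and $R(T)=W(T)$ on every full tree. REPP-D$(h)$ is solvent.

(c) Let $\Pi_q=R_q-hP_q$ be the profit of any truthful mechanism, and let $\Pi_q^*$ be that of REPP-D$(h)$. For all $0<q_0<q_1\le1$,

$$\int_{q_0}^{q_1}\big(\Pi_q-\Pi_q^*\big)\frac{dq}{q}\le\frac12 .$$

*Proof.* Step 1 proves truthfulness and Step 2 the equality. Steps 3 and 4 prove (b) and (c).

*Step 1:* Whether an agent is discarded depends only on his ancestors. A discarded agent affects nothing and has non-negative utility. For any other agent, a partial referral has the same effect as none.

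The payment can be written as $t_if-\beta_i$ with $\beta_i=(t_i-t_i^0)^+$. The score $X_T$ is continuous and non-decreasing in $i$'s report, so a true report is optimal for either referral choice. It yields $\beta_i+(\theta_i-t_i)^+$ if he refers and $(\theta_i-t_i^0)^+\ge0$ if he does not. The first is at least the second, because $x^++y^+\ge(x+y)^+$.

*Step 2:* We have $D_i=t_i^0-t_i$, so $\beta_i=D_i^-$. There are three cases.

- If $Y_i>1/2$, the referral raises $X_i$, so $D_i\ge0$ and $\psi_i=1/2$.
- If $Y_i<-1/2$, the referral lowers $X_i$, so $D_i\le0$ and $\psi_i=-1/2$.
- Otherwise the referral leaves $X_i$ unchanged, so $D_i=0$.

In each case $\psi_iD_i=|D_i|/2$. Both inequalities in (7) are therefore equalities, and so is (6).

*Step 3:* The score $X_T$ is symmetric. It has no atoms, since it contains a seed's $\phi_j$ as an independent summand. Thus $P(T)=\frac12\Pr(|X_T|\ge\tau)$, and Lemma 2 gives $I(T)\ge0$. For $\tau=0$ we get $P(T)=1/2$, $I(T)=0$ and $R(T)=W(T)$. For $\tau=h$ we get $R(T)-hP(T)\ge\mathbb E(X_T-h)^+\ge0$.

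*Step 4:* For any truthful mechanism, (6), (4) and Step 3 give

$$\Pi_q\le\mathbb E_q(X_T-h)^++\tfrac12qP_q'\le\Pi_q^*+\tfrac12qP_q'.$$

Divide by $q$, integrate, and use $P_{q_1}-P_{q_0}\le1$. ∎

**Explanation:** REPP-D does not use $q$. A competitor may be designed for both the tree and the interval, yet its average advantage under the weight $dq/q$ is at most $1/(2\ln(q_1/q_0))$. For sharing rates in $[0.8,0.9]$, this is less than five times the largest value of one agent, whatever the population.

### 5.2 Funding with High Probability: REPP-L

A civic sponsor may care about provision more than profit. REPP-L discards agents as above and draws $U$ uniformly from $[0,1]$. It then acts according to the capacity of $T$.

- If $W(T)<h$, it cancels the project without payments.
- If $W(T)\ge h\ge UW(T)$, it runs REPP-D$(0)$.
- If $UW(T)>h$, it provisions the project without payments.

**Theorem 4.** On every contact tree, the following hold.

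(a) REPP-L is truthful for every value of $U$, and it is solvent. If $W(T)\ge h$, then $P(T)=1-h/(2W(T))$.

(b) Every truthful, solvent mechanism satisfies, for $0<q<q_1\le1$,

$$P_q\ \le\ \Big(\frac q{q_1}\Big)^h+\frac2h\,\mathbb E_{q_1}\Big(X_T-\frac h2\Big)^+\ \le\ \Big(\frac q{q_1}\Big)^h+\frac{2\,\mathbb E_{q_1}W(T)}h .$$

*Proof.* Step 1 proves (a) and Step 2 proves (b).

*Step 1:* The choice among the three cases does not depend on the reported values. An agent who does not refer obtains $0$, $(\theta_i-t_i^0)^+$ and $\theta_i$ in the three cases, and these are non-decreasing in that order. Referring does not hurt him within a case. Since $W(T)\ge W(T^i)$, it can only move him to a later case. This proves truthfulness.

If $W(T)\ge h$, the middle case has probability $h/W(T)$. Theorem 3(b) then gives $R(T)=h$ and the stated $P(T)$.

*Step 2:* Let $A=\mathbb E_{q_1}(X_T-h/2)^+$. For $u\le q_1$, the referral tree at rate $u$ can be coupled inside the tree at rate $q_1$. By Lemma 2, $\mathbb E_u[fX_T]\le\frac h2P_u+A$. Solvency, (6) and (4) give

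$$hP_u\le\tfrac h2P_u+A+\tfrac12uP_u'.$$

Hence $u^{-h}(P_u-2A/h)$ is non-decreasing on $(0,q_1]$. Comparing $u=q$ with $u=q_1$ gives the claim. ∎

**Explanation:** Costs far below the capacity can be funded with high probability. Costs far above the expected capacity cannot, once the sharing rate drops by a fraction much larger than $1/h$. Some such allowance is necessary. A sponsor could cancel unless $T=G$ and otherwise use the classical rule $\sum_i\phi_i\ge h$, which performs as well as with direct access when $q$ is exactly 1.

## 6 Funding on Referral Cascades

Let the contact tree be a Galton–Watson tree grown from one seed and cut at depth $d$. Its offspring law is bounded and has mean $\mu>1$. The referral tree $T_d$ is then also Galton–Watson. Its offspring variable $\xi$ has mean $b=q\mu$, the *branching factor*. For $b>1$ the cascade survives with positive probability, and its expected size is of order $b^d$.

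**Theorem 5.** There is a number $b^*$ with $1<b^*\le\min(\mu,7/4)$, depending only on the offspring law of the contact tree, with the following properties.

(a) If $b<b^*$, there are $C,c>0$ such that, for all $d$ and $h$, every truthful, solvent mechanism funds the project with probability at most $Ce^{-ch}$. The mechanism may be chosen after seeing the contact tree.

(b) If $b>b^*$, then for every $\varepsilon>0$ there is $c>0$ such that, for all large $d$ and all $h\le cb^{d/2}$, REPP-L funds the project with probability at least $1-\varepsilon$, conditional on the cascade reaching depth $d$.

Case (b) is non-empty whenever $\mu>7/4$. Its order is optimal, because (1) gives $R(T)\le\sqrt{n/12}$ on any tree with $n$ agents.

*Proof.* Step 0 sets up a recursion. Steps 1–3 locate $b^*$, and Steps 4 and 5 prove (a) and (b). We analyze the recursion for general $a>0$, since the Appendix needs this.

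*Step 0 (the recursion):* Let $X^{(d)}$ be the net score of $T_d$, with both the tree and the values random. Let $Y^{(d)}$ be the sum of $\xi$ independent copies of $X^{(d)}$. Then $X^{(d+1)}$ is distributed as $\phi+S_a(Y^{(d)})$, with $\phi$ independent and uniform on $[-1,1]$. Writing $v_d=\mathbb E(X^{(d)})^2$, we have

$$\mathbb E(Y^{(d)})^2=bv_d,\qquad v_{d+1}=\tfrac13+\mathbb E S_a(Y^{(d)})^2\ge\tfrac13+\big((\sqrt{bv_d}-a)^+\big)^2,\tag{8}$$

by the triangle inequality in $L^2$. By Lemma 2 and coupling, $|X^{(d)}|$ and $|Y^{(d)}|$ increase stochastically in $d$ and in $q$. Define

$$b^*(a)=\sup\{b\le\mu:\ \sup_dv_d<\infty\},\qquad b^*=b^*(1/2).$$

Let $Z_k$ be the size of generation $k$ and let $n_d=\sum_{k\le d}Z_k$. It is standard [3] that $\mathbb EZ_k^2=O(b^{2k})$ for $b>1$ and $\mathbb EZ_k^2=1+k\operatorname{Var}\xi$ for $b=1$. A sum of $n$ independent virtual values has fourth moment at most $n^2/3$. Lemma 2 and Minkowski's inequality therefore give

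$$\mathbb E(X^{(d)})^4\le\tfrac13\mathbb En_d^2=\begin{cases}O(b^{2d})&\text{if }b>1,\\ O(d^3)&\text{if }b=1.\end{cases}\tag{9}$$

We also use Hölder's inequality in the form

$$\mathbb E|V|\ge(\mathbb EV^2)^{3/2}\big/(\mathbb EV^4)^{1/2}.\tag{10}$$

*Step 1 ($b^*(a)\le1+3a^2$):* Suppose that $v_d$ increases to a finite limit $v$. By (8) and the Cauchy–Schwarz inequality,

$$\sqrt{bv}\le a+\sqrt{v-1/3}\le\sqrt{1+3a^2}\,\sqrt v.$$

So $b\le1+3a^2$, which equals $7/4$ for $a=1/2$.

*Step 2 (at $b=1$, $\inf_k(v_{k+1}-v_k)=0$):* For all $y$ we have $y^2-S_a(y)^2\ge2a|y|-a^2$. With (8), this gives

$$0\le v_{d+1}-v_d\le\tfrac13+a^2-2a\,\mathbb E|Y^{(d)}|.$$

Hence $\mathbb E|Y^{(d)}|$ and $\mathbb E|X^{(d)}|$ are bounded. The variables $|X^{(d)}|$ increase stochastically, so by monotone convergence they are dominated by an integrable limit law. They are therefore uniformly integrable.

Suppose that every increment of $v_d$ is at least $\gamma>0$, so that $v_d\ge\gamma d$. For $r>0$, apply (10) to $V=X^{(d)}\mathbf 1\{|X^{(d)}|>r\}$. Here $\mathbb EV^2\ge\gamma d-r^2$, and $\mathbb EV^4\le Cd^3$ by (9). So for every $r$,

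$$\liminf_{d\to\infty}\ \mathbb E\big[|X^{(d)}|\,\mathbf 1\{|X^{(d)}|>r\}\big]\ge\gamma^{3/2}C^{-1/2}.$$

This contradicts uniform integrability.

*Step 3 ($b^*(a)>1$):* For $\lambda>0$, put $\Lambda_d=\mathbb E\cosh(\lambda X^{(d)})$ and $\kappa=\sinh(\lambda)/\lambda$. Let $\Gamma(x)=\mathbb Ex^\xi$. By symmetry and independence,

$$\mathbb E\cosh(\lambda Y^{(d)})=\Gamma(\Lambda_d),\qquad\Lambda_{d+1}=\kappa\,\mathbb E\cosh(\lambda S_a(Y^{(d)})).$$

Consider $\omega(y)=\cosh(\lambda S_a(y))-e^{-\lambda a}\cosh(\lambda y)$. It equals $1-e^{-\lambda a}\cosh(\lambda y)$ for $|y|\le a$, and $\sinh(\lambda a)e^{-\lambda|y|}$ for $|y|\ge a$. So it is non-increasing in $|y|$, and $\mathbb E\omega(Y^{(d)})\le\mathbb E\omega(Y^{(k)})$ for $d\ge k$. Consequently,

$$\Lambda_{d+1}\le\Lambda_{k+1}+\kappa e^{-\lambda a}\big(\Gamma(\Lambda_d)-\Gamma(\Lambda_k)\big)\qquad(d\ge k).$$

By induction, $\Lambda_d\le\Lambda_k+\eta\lambda$ for all $d\ge k$, provided that $\eta>0$ and

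$$\Lambda_{k+1}-\Lambda_k+\kappa e^{-\lambda a}\big(\Gamma(\Lambda_k+\eta\lambda)-\Gamma(\Lambda_k)\big)-\eta\lambda<0.\tag{11}$$

We first arrange (11) at $b=1$, where $\Gamma'(1)=1$. Fix $k$ and $\eta$ and let $\lambda\to0$. Then $\Lambda_k=1+v_k\lambda^2/2+O(\lambda^4)$ and $\kappa e^{-\lambda a}=1-a\lambda+O(\lambda^2)$. The left side of (11) is

$$\lambda^2\Big(\tfrac12(v_{k+1}-v_k)+\tfrac12\Gamma''(1)\eta^2-a\eta\Big)+O(\lambda^3).$$

Choose $\eta>0$ with $\Gamma''(1)\eta\le a$. By Step 2, choose $k$ with $v_{k+1}-v_k<a\eta$. The bracket is then negative, so (11) holds for some small $\lambda$.

With $k$, $\eta$ and $\lambda$ fixed, the left side of (11) is a polynomial in $q$. The strict inequality thus persists for some $q>1/\mu$. At that $q$ the sequence $\Lambda_d$ is bounded, and hence so is $v_d$.

*Step 4 (below the threshold):* For $r\ge0$, let $g_r(x)=((|x|-r)^+)^2$. As a function of $x^2$, it is convex and vanishes at zero. Therefore

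$$\tfrac12\big(g_r(x+y)+g_r(x-y)\big)\ge g_r\big(\sqrt{x^2+y^2}\big)\ge g_r(x)+g_r(y).$$

So $\mathbb Eg_r$ is superadditive over independent symmetric summands. Since $g_r\circ S_a=g_{r+a}$, we obtain $\mathbb Eg_r(X^{(d+1)})\ge b\,\mathbb Eg_{r+a}(X^{(d)})$. Iterating from $r=0$ gives

$$\mathbb Eg_{ka}(X^{(d)})\le b^{-k}v_{d+k}.\tag{12}$$

Given $b<b^*(a)$, choose $b_1=q_1\mu$ strictly between $\max(b,1)$ and $b^*(a)$. At $b_1$ the variances are bounded by some $v$. Applying (12) at $b_1$ with $k=\lfloor x/a\rfloor$ gives

$$\mathbb E_{q_1}(X^{(d)}-x)^+\le\sqrt v\ b_1^{-\lfloor x/a\rfloor/2}\qquad\text{for all }d\text{ and all }x\ge0.\tag{13}$$

Now take $a=1/2$. Apply Theorem 4(b) to each contact tree, average, and use (13) with $x=h/2$. This proves (a) for $h\ge1$, and enlarging $C$ covers $h<1$.

*Step 5 (above the threshold):* Let $b>b^*(a)$ and put $\sigma=a/(\sqrt b-1)$. By (8), $\sqrt{v_{d+1}}-\sigma\ge\sqrt b\,(\sqrt{v_d}-\sigma)$. Since $v_d$ is unbounded, it follows that $v_d=\Omega(b^d)$. By (9) and (10), $\mathbb EW(T_d)=\frac12\mathbb E|X^{(d)}|=\Omega(b^{d/2})$. Also $\mathbb EW(T_d)^2\le\mathbb En_d/12=O(b^d)$. The Paley–Zygmund inequality [16] gives $c_1,\delta>0$ with

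$$\Pr\big(W(T_d)\ge c_1b^{d/2}\big)\ge\delta\qquad\text{for all }d.$$

Fix $k<d$. The $Z_k$ agents of generation $k$ are the seeds of independent copies of $T_{d-k}$. Call such an agent *good* if his copy has capacity at least $c_1b^{(d-k)/2}$. If a good agent exists, keep only him, his descendants and his $k$ ancestors. Each ancestor changes the score by at most $1+a$. By Lemma 2,

$$W(T_d)\ge c_1b^{(d-k)/2}-k(1+a).$$

The probability that $Z_d>0$ and no agent is good is at most $\mathbb E[(1-\delta)^{Z_k}\mathbf 1\{Z_k>0\}]$. This tends to zero as $k\to\infty$, because almost surely $Z_k$ tends to $0$ or $\infty$ [3]. Moreover, $\Pr(Z_d>0)$ is at least the survival probability, which is positive.

Choosing $k$ large, we obtain $c_2>0$ such that, for all large $d$,

$$\Pr\big(W(T_d)\ge c_2b^{d/2}\ \big|\ Z_d>0\big)\ge1-\varepsilon/2.\tag{14}$$

We may assume $\varepsilon<1$. For $a=1/2$, Theorem 4(a) now proves (b) with $c=\varepsilon c_2$. ∎

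**Explanation:** Passing up one generation multiplies the typical size of the score by $\sqrt b$, and the dead zone then removes up to $1/2$. The threshold is the point at which the first effect overtakes the second. For $1<b<b^*$, a surviving cascade eventually makes every project socially desirable in the sense of [5]. Even so, the funding probability stays exponentially small in the cost.

## 7 Conclusion

On trees with uniform private values, the idea in [5] of paying referrers only on failure is compatible with dominant strategies and near-optimal profit. However, the bonus must actually be paid, and its cost decides whether a growing campaign can be funded. Table 1 compares the cases for a cascade with one seed, bounded degrees, a fixed sharing rate $q<1$ and expected size $n$.

| Setting | Largest cost fundable with constant probability | Source |
|---|---|---|
| All $n$ agents directly reachable | $\Theta(\sqrt n)$ | [22] |
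| Referrals, bonus never paid | $O(1)$ | Theorem 1 |
| Referrals, any bonus, $1<b<b^*$ | $O(1)$ | Theorem 5(a) |
| Referrals, REPP-L, $b>b^*$ | $\Theta(\sqrt n)$ | Theorem 5(b) |

*Table 1: Key Results*

We have no closed form for $b^*$. Optimal mechanisms remain open for networks with cycles, for undetectable partial referrals, and for non-uniform values.

## References

1. M. Bagnoli, B. Lipman. Provision of public goods: fully implementing the core through private contributions. *Review of Economic Studies*, 1989.
2. R. Bahl, P. Barnet, M. Junge. Parking on supercritical Galton–Watson trees. arXiv:1912.13062.
3. K. Athreya, P. Ney. *Branching Processes*. Springer, 1972.
4. Z. W. Birnbaum. On random variables with comparable peakedness. *Annals of Mathematical Statistics*, 1948.
5. P. Chandra, S. Gujar, Y. Narahari. Referral-embedded provision point mechanisms for crowdfunding of public projects. arXiv:1610.01768.
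6. B. Derrida, M. Retaux. The depinning transition in presence of disorder: a toy model. *Journal of Statistical Physics*, 2014.
7. S. Dharmadhikari, K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.
8. C. Goldschmidt, M. Przykucki. Parking on a random tree. *Combinatorics, Probability and Computing*, 2019.
9. W. Güth, M. Hellwig. The private supply of a public good. *Journal of Economics*, 1986.
10. M. Hellwig. Public-good provision with many participants. *Review of Economic Studies*, 2003.
11. R. Jenatton, J. Mairal, G. Obozinski, F. Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 2011.
12. J. Kleinberg, P. Raghavan. Query incentive networks. *FOCS*, 2005.
13. J. Lee. Mechanisms with referrals: VCG mechanisms and multilevel mechanisms. FEEM working paper, 2017.
14. B. Li, D. Hao, D. Zhao. Incentive-compatible diffusion auctions. arXiv:2001.06975.
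15. B. Li, D. Hao, D. Zhao, T. Zhou. Mechanism design in social networks. arXiv:1702.03627.
16. R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
17. G. Mailath, A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 1990.
18. R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
19. G. Pickard et al. Time critical social mobilization: the DARPA Network Challenge winning strategy. arXiv:1008.3172.
20. L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.
21. A. Tabarrok. The private provision of public goods via dominant assurance contracts. *Public Choice*, 1998.
22. J. Xi, H. Xie. Strength in numbers: robust mechanisms for public goods with many agents. arXiv:2101.02423.
23. Y. Zhang, S. Zheng, D. Zhao. Optimal diffusion auctions. arXiv:2302.02580.
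24. R. Zubrickas. The provision point mechanism with refund bonuses. *Journal of Public Economics*, 2014.

## 8 Appendix: Non-Uniform Values

**Theorem 6.** In the setting of Section 6, let the values be independent with a common distribution $F$ on $[0,1]$. Suppose that its density is non-increasing and lies in $[\ell,L]$, where $\ell>0$. Put $a_-=\ell/(2L)$ and $a_+=L/(2\ell)$.

(a) The conclusion of Theorem 5(a) holds for $b<b^*(a_-)$.

(b) The conclusion of Theorem 5(b) holds for $b>b^*(a_+)$, for the version of REPP-L that uses $\phi_i=2F(\theta_i)-1$, dead zone $a_+$, and $W(T)/L$ in place of $W(T)$.

By Steps 1–3 of the proof of Theorem 5, $b^*(a_-)>1$ and $b^*(a_+)\le1+3a_+^2$.

*Proof.* Step 1 bounds the payments. Steps 2 and 3 prove (a) and (b).

*Step 1:* The new $\phi_i$ are uniform on $[-1,1]$, so Lemma 2, (13) and (14) are unchanged. Redefine $D_i=\int(f-f^i)\,dF(\theta_i)$, so that (3) and $I(T)=\sum_i\mathbb ED_i$ still hold.

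For the step rule $f=\mathbf 1\{\theta_i\ge z\}$, the mean of $p_i+\beta_i$ is $z(1-F(z))$, and the mean of $f\phi_i$ is $F(z)(1-F(z))$. Every monotone rule is almost everywhere a mixture of step rules. Since $\ell z\le F(z)\le Lz$,

$$\tfrac1L\mathbb E[f\phi_i]\le\mathbb E[p_i+\beta_i]\le\tfrac1\ell\mathbb E[f\phi_i].\tag{15}$$

*Step 2:* Take $a=a_-$. The density is a mixture, of total weight at most $L$, of indicators of intervals $[0,z]$. Integrating (2) against this mixture gives $L\beta_i\ge D_i^-$. Also $D_i^-\ge\psi_iD_i/(2a)-D_i/2$. By (3), (5) and (15),

$$R(T)\le\tfrac1\ell\mathbb E[fX_T]+\tfrac1{2L}I(T).$$

The argument for Theorem 4(b) then gives

$$P_q\le(q/q_1)^{Lh}+\tfrac2h\,\mathbb E_{q_1}(X_T/\ell-h/2)^+,$$

and (13) proves (a).

*Step 3:* Take $a=a_+$. The truthfulness proofs for REPP-D$(0)$ and REPP-L are unchanged. In REPP-D$(0)$ we have $D_i=F(t_i^0)-F(t_i)$, so $\beta_i\le D_i^-/\ell$. As in Theorem 3, $\mathbb ED_i=0$ and $\psi_iD_i=a|D_i|$. Hence

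$$\mathbb E\beta_i\le\frac{\mathbb E[f\psi_i]}{2a\ell}=\frac{\mathbb E[f\psi_i]}L.$$

With (5) and (15), the revenue of REPP-D$(0)$ is at least $W(T)/L$. So the modified REPP-L is solvent, and it funds the project with probability $1-Lh/(2W(T))$ whenever $W(T)\ge Lh$. Now (14) proves (b). ∎
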